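# The price of mixing in the deconvolution of a component from a mixture

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $Y=X+\epsilon$, where $\epsilon$ has a known density and $X$ follows a finite mixture with known varying weights. One component, compactly supported and lying in a Besov ball with $p\ge2$, is estimated under the mean integrated squared error. The other components are arbitrary. We show that mixing can change the exponent of the minimax rate, even for well-conditioned weights. Let $\alpha$ and $\beta$ be the best degrees of ill-posedness valid on every bounded support, for a pure sample and for the mixture. Under nondegeneracy conditions on the weights, which keep the weight of the target away from one, every noise density satisfies $\alpha\le\beta\le2\alpha+1/2$. In the ordinary smooth case of order $\delta>1$, the possible pairs are exactly those with $0\le\alpha\le\beta\le\min(\delta,\ \alpha+\delta/2,\ 2\alpha+1/2)$. We also find the exact region under two-sided Fourier decay and a moment condition.

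**Keywords** Density deconvolution · Mixture · Minimax lower bounds · Degree of ill-posedness · Besov balls.

## 1 Motivations

The observations are
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\}.\tag{1}$$
All the variables on the right are independent, $\epsilon_v$ has a known density $g$, and $X_v$ has the density $h_v=\sum_{d=1}^m w_d(v)f_d$. The weights are known and the densities $f_d$ are not. The target $f_{d_*}$ is smooth and compactly supported. Nothing is assumed about the other components. The case $m=1$ is called the *pure model*.

Suppose that $g$ is bounded and its Fourier transform decays no faster than $|t|^{-\delta}$. Chesneau (2010) obtains the rate
$$(z_n/n)^{2s/(2s+2\delta+1)}$$
with a linear wavelet estimator, and the same rate up to a logarithm with an adaptive one. Here $z_n$ depends only on the weights. No lower bound is given. The rate is the classical one for a pure sample of size $n/z_n$, which suggests that mixing only reduces the sample size.

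We show that this is false in general, and we determine exactly how far the two exponents can differ. For instance, there is a noise with all moments and with the Fourier decay of the Laplace law such that, for the weights $(1/3,2/3)$ and $(2/3,1/3)$ used in turn, the minimax rates are, up to logarithms,
$$n^{-2s/(2s+3)}\ \text{ in the pure model},\qquad n^{-2s/(2s+5)}\ \text{ in the mixture model}.$$
Our results also say how far the exponent of Chesneau (2010) can be improved under a moment condition on the noise.

The mechanism is the following. Suppose that $g$ has a sharp isolated peak of small mass $\mu$. In a pure sample, the observations produced by this peak can be recognized, and they carry information of order $n\mu$. In a mixture, another component can put its mass at the same place, and the information falls to $n\mu^2$. The main work is to prove that, for an arbitrary noise, nothing is worse than a refinement of this example.

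The classical lower bounds for deconvolution use conditions on the derivatives of the Fourier transform of $g$; see Fan (1991) and Lepski and Willer (2017). Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021) use support or tail conditions on the target to recover the classical rate when this transform has zeros. For mixtures without noise, see Maiboroda (1996), Pokhyl'ko (2005) and, with unknown weights, Fan, Ke and Shi (2026). These works do not compare the pure and mixture exponents for a given noise.

Section 2 lists the assumptions and Section 3 defines the two degrees of ill-posedness. Section 4 introduces the estimators. The results are stated in Section 5 and proved in Section 6.

## 2 Assumptions and notations

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $\mathcal Fh(t)=\int h(y)e^{-\mathrm ity}dy$, $\tau_xu=u(\cdot-x)$ and $I_i=[i,i+1)$. The space $\mathbb L_A$ consists of the functions in $\mathbb L^2(\mathbb R)$ vanishing outside $[-A,A]$.

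**Assumptions on $g$.** The density $g$ is arbitrary unless stated otherwise. The ordinary smooth case is
$$|\mathcal Fg(t)|\ge c_*(1+|t|)^{-\delta},\qquad t\in\mathbb R,\tag{2}$$
with $\delta>1$. Together with the boundedness of $g$, this is the assumption of Chesneau (2010). We sometimes add, for some $q\ge0$,
$$|\mathcal Fg(t)|\le C_*(1+|t|)^{-\delta}\quad(t\in\mathbb R),\qquad \mathbb E|\epsilon|^q<\infty.\tag{3}$$
This implies that $g$ is bounded. We set $\delta_q=2q\delta/(2q+1)$.

The function $\rho_A(y)=(g\star1_{[-A,A]})(y)=\mathbb P(|\epsilon-y|\le A)$ is continuous. If $\mathbb E|\epsilon|^q<\infty$, which always holds for $q=0$, Markov's inequality gives
$$\sum_{|i|\ge L-1}\sup_{I_i}\rho_A\le C_AL^{-q},\qquad L\ge1.\tag{4}$$

**Assumptions on the weights.** In the *mixture model*, $m\ge2$ is fixed and the matrix $\Gamma_n=(n^{-1}\sum_vw_d(v)w_{d'}(v))_{d,d'}$ is invertible. Following Maiboroda (1996), set
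$$a_*(v)=\sum_d(\Gamma_n^{-1})_{d,d_*}w_d(v),\qquad z_n=(\Gamma_n^{-1})_{d_*,d_*},\qquad \nu_n=n/z_n.$$
Then $n^{-1}\sum_va_*(v)w_d(v)=1_{\{d=d_*\}}$ and $n^{-1}\sum_va_*^2(v)=z_n$. We assume that $\nu_n\to\infty$ and that, for some $\kappa\in(0,1)$ and all large $n$,
$$\max_vw_{d_*}(v)\le1-\kappa,\qquad \max_d|(\Gamma_n^{-1})_{d,d_*}|\le z_n/\kappa,\qquad \nu_{n+1}\le\nu_n/\kappa.\tag{5}$$
The weights may depend on $n$. If the smallest eigenvalue of $\Gamma_n$ is bounded away from zero, then $\nu_n\asymp n$ and only the first condition is a restriction.

In the pure model we set $a_*(v)=z_n=1$ and $\nu_n=n$.

## 3 Besov balls and degrees of ill-posedness

**Besov balls.** Throughout, $s>0$, $2\le p\le\infty$ and $1\le r\le\infty$. We use the Besov spaces of the real line (Meyer 1992), without boundary correction. For $A\ge1/2$, let $\mathcal D(A,M)$ be the set of densities supported in $[-A,A]$ with $B^s_{p,r}$ norm at most $M$.

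Fix an integer $R$ larger than $\delta$ and than the values of $s$ under consideration. Let $\|\cdot\|_*$ be the norm of $B^s_{\infty,1}$. For functions supported in a fixed bounded interval, and for $N\ge1$, we have the standard inequalities
$$\|u\|_\infty+\|u\|_{B^s_{p,r}}\le C\|u\|_*,\qquad \|u\|_*\le CN^s\big(\|u\|_\infty+N^{-R}\|u^{(R)}\|_\infty\big).\tag{6}$$

Let $\varphi$ be even, smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,R$. Set
$$\varphi_j=2^j\varphi(2^j\cdot),\qquad S_ju=\varphi_j\star u,\qquad \Delta_j=S_j-S_{j-1}.$$
Since $p\ge2$, the class $\mathcal D(A,M)$ is bounded in $B^s_{2,\infty}$. Hence $\|f-S_jf\|\le C2^{-js}$ on this class.

**Degrees of ill-posedness.** In either model, let
$$\mathcal R_n(A,M)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_{d_*}\|^2.$$
The supremum is over $f_{d_*}\in\mathcal D(A,M)$ and all densities $f_d$, $d\ne d_*$. The *degree* of the model is
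$$\inf\Big\{b\ge0:\ \mathcal R_n(A,M)=O\big(\nu_n^{-2s/(2s+2b+1)}\big)\text{ for all }A,M\Big\}\in[0,\infty].$$
We denote it by $\alpha(g)$ in the pure model and by $\beta(g)$ in the mixture model. Thus $\beta(g)$ is the infimum of the numbers that can replace $\delta$ in the rate of Chesneau (2010), whatever the bounded support.

## 4 Estimators

**Kernels and their cost.** A *kernel* is a measurable map $K:\mathbb R\to\mathbb L^2(\mathbb R)$. Its mean operator is
$$\mathcal T_Ku=\int K(y)(g\star u)(y)\,dy.$$
A *mask* is a function $H=\sum_it_i1_{I_i}$ with $t_i\ge0$ and $\sum_it_i\le1$. Let $\mathcal H$ be the set of all masks in the mixture model, and let $\mathcal H=\{0\}$ in the pure model. The *cost* of $K$ is
$$V_A(K)=\sup_{H\in\mathcal H}\int\|K(y)\|^2(\rho_A+H)(y)\,dy.$$
By (4) with $q=0$,
$$V_A^{\rm pure}(K)=\int\|K\|^2\rho_A\ \le\ V_A^{\rm mix}(K)\asymp\sup_i\int_{I_i}\|K\|^2.\tag{7}$$
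For $u\in\mathbb L_A$ we have $(g\star u)^2\le\rho_A\,(g\star u^2)$, so $\|\mathcal T_Ku\|^2\le V_A(K)\|u\|^2$. Moreover, $V_A^{1/2}$ is a seminorm and
$$V_A(K(\cdot+x))\le2V_{A+1}(K),\qquad|x|\le1.\tag{8}$$

**Linear estimator.** We average $K$ over translations, in the spirit of Coifman and Donoho (1995), and set
$$\bar K(y)=\int_0^1\tau_{-x}K(y+x)\,dx,\qquad \hat f_K=\frac1n\sum_{v=1}^na_*(v)\bar K(Y_v).\tag{9}$$
Here $\tau_{-x}$ acts on the values of $K$, and $\bar K=0$ where the integral does not converge. If $V_{A+1}(K)<\infty$, then on $\mathbb L_A$
$$\mathcal T_{\bar K}-\mathrm{Id}=\int_0^1\tau_{-x}(\mathcal T_K-\mathrm{Id})\tau_x\,dx.\tag{10}$$

**Fourier kernel.** Under (2), the usual deconvolution estimator corresponds to $F_j(y)=\tau_y\mathcal F^{-1}(\mathcal F\varphi_j/\mathcal Fg)$. By Plancherel's theorem,
$$\mathcal T_{F_j}=S_j,\qquad\|F_j(y)\|^2\le C2^{j(2\delta+1)},\qquad\int\langle F_j(y),z\rangle^2dy\le C2^{2j\delta}\|z\|^2.\tag{11}$$

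## 5 Minimax results

**Theorem 1** *Let $g$ be any density and let the weights be as in Section 2. The degrees $\alpha=\alpha(g)$ and $\beta=\beta(g)$ do not depend on $s>0$, $p\ge2$, $r\ge1$ or the weights. Moreover:*

*(a) $\alpha\le\beta\le2\alpha+1/2$.*

*(b) Under (2), $\beta\le\min(\delta,\ \alpha+\delta/2)$.*

*(c) If all the components are required to be supported in $[-A,A]$, the degree of the mixture model becomes $\alpha$.*

In particular, a noise that allows a polynomial rate in the pure model, with one exponent for all supports, also allows one in the mixture model. By (c), any gap between the degrees comes from the unrestricted supports of the other components. The next theorem shows that (a) and (b) are the only constraints.

**Theorem 2** *Let $\delta>1$ and let the weights be as in Section 2.*

*(a) As $g$ ranges over the bounded densities satisfying (2), the pair $(\alpha(g),\beta(g))$ ranges over exactly the pentagon*
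$$0\le\alpha\le\beta\le\min(\delta,\ \alpha+\delta/2,\ 2\alpha+1/2).\tag{12}$$

*(b) Let $q\ge0$. As $g$ ranges over the densities satisfying (2) and (3), the pair ranges over exactly the part of (12) where*
$$\alpha\ge\delta_q/2,\qquad\beta\ge\delta_q,\qquad\beta-\alpha\ge q(\delta-1/2-\beta).\tag{13}$$

Taking $\delta$ large, every finite pair allowed by Theorem 1(a) occurs. Under (2) and (3), the number $\delta$ in the rate of Chesneau (2010) can be lowered to $\delta_q$ for some noises (up to logarithms, by Theorem 3), and never further. If such a noise has all moments, then $\beta=\delta$, so that exponent is optimal in the mixture model.

A lower bound on a degree only concerns a subsequence of sample sizes. On a triangle inside the region, our examples give more.

**Theorem 3** *Let $\delta>1$ and $q\ge0$, and suppose that*
$$b\le\delta,\qquad b\le2a,\qquad b-a\ge q(\delta-b).\tag{14}$$
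*There is a density $g$ satisfying (2) and (3) with the following property. For weights as in Section 2, $s>0$, $p\ge2$, $r\ge1$, $A\ge1/2$ and $M$ large enough,*
$$\mathcal R_n^{\rm pure}(A,M)=n^{-\frac{2s}{2s+2a+1}}(\ln n)^{O(1)},\qquad \mathcal R_n^{\rm mix}(A,M)=\nu_n^{-\frac{2s}{2s+2b+1}}(\ln\nu_n)^{O(1)}.$$
*For $(a,b)=(\delta/2,\delta)$, this density has moments of all orders.*

The example of Section 1 is $\delta=2$, $(a,b)=(1,2)$. The largest improvement on the rate of Chesneau (2010) is at $(a,b)=(\delta_q/2,\delta_q)$.

The proof of Theorem 1 first shows that the linear estimators (9) attain both degrees. Duality arguments for the near-optimality of linear estimators appear, for Gaussian models, in Donoho (1994) and Juditsky and Nemirovski (2018). We then turn a good kernel for the pure model into one for the mixture by discarding some observations, as in Delyon and Juditsky (1996) and Chesneau (2010). Here the resulting bias need not be small. It is a Hilbert–Schmidt perturbation of the identity, which we invert outside a subspace of controlled dimension.

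**Conclusion and perspectives.** The cost of mixing is not described by $z_n$ alone, and its possible effects on the exponent are given exactly by (12) and (13). Our extremal noises are built for the purpose. We do not treat exact logarithmic factors, adaptation, or the case $p<2$.

## 6 Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, on the resolution level, on the mask or on the number of test functions.

Fix an even smooth density $k$, supported in $[-1/32,1/32]$ and positive inside this interval, with
$$0\le\mathcal Fk(t)\le Ce^{-c\sqrt{|t|}}.$$
The self-convolution of a rescaled bump $\exp(-1/(1-x^2))$ has these properties. Note that $\mathcal Fk\ge1/2$ on $[-1,1]$. We set $k_N=Nk(N\cdot)$.

### 6.1 Auxiliary results

Propositions 1 to 4 hold in both models. For $H\in\mathcal H$ and a finite family $\mathbf u=(u_1,\dots,u_D)$ of smooth functions in $\mathbb L_A$, define, with $0/0=0$,
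$$G_{il}=\langle u_i,u_l\rangle,\qquad J_{il}=\int\frac{(g\star u_i)(g\star u_l)}{\rho_A+H},\qquad \mathcal B_\nu(\mathbf u,H)=\operatorname{tr}\big(G(\mathrm{Id}+\nu J)^{-1}\big).$$
We write $u_\theta=\sum_i\theta_iu_i$, and $\xi$ denotes a standard Gaussian vector.

**Proposition 1** *Let $A\ge1/4$. Suppose that the $u_i$ have integral zero and $\mathbb E\|u_\xi\|_*\le1$. Then $\mathcal R_n(2A,M)\ge c\,\mathcal B_{\nu_n}(\mathbf u,H)$ for every $H\in\mathcal H$ and $M\ge M_0(A,s,p,r)$.*

**Proof of Proposition 1.** For a unit vector $e$, Jensen's inequality gives $\mathbb E|\xi_1|\,\|u_e\|_*\le\mathbb E\|u_\xi\|_*$. Hence $\theta\mapsto\|u_\theta\|_*$ is $2$-Lipschitz, and so is
$$\zeta(\theta)=\min\big(1,(3-\|u_\theta\|_*)_+\big).$$
Take the prior density $\pi\propto\zeta^2(\theta)e^{-|\theta|^2/2}$. By Markov's inequality, $\mathbb E\zeta^2(\xi)\ge1/2$. The information matrix of $\pi$ therefore satisfies
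$$e^\top\mathcal I_\pi e\le2\,\mathbb E\big(2\partial_e\zeta(\xi)-\langle e,\xi\rangle\zeta(\xi)\big)^2\le C.$$

Let $f_0$ be a smooth density supported in $[-2A,2A]$ and positive on $[-A,A]$. Let $h_0$ be a smooth compactly supported density with $g\star h_0\ge c$ on $I_0$. Increase the $t_i$ so that they sum to one, and put $h=\sum_it_i\tau_ih_0$. Then $g\star h\ge cH$. Consider
$$f_{d_*}=f_0+\eta u_\theta,\qquad f_d=\frac{f_0+h}2+\eta\frac{(\Gamma_n^{-1})_{d,d_*}}{z_n}u_\theta\quad(d\ne d_*).$$
Take $\eta$ to be a small constant and $\theta$ in the support of $\pi$. By (5) and (6), these are densities with $f_{d_*}\in\mathcal D(2A,M)$, $f_{d_*}\ge f_0/2$ and $f_d\ge(f_0+h)/4$.

The density of $Y_v$ is therefore at least $c(\rho_A+H)$. It is affine in $\theta$, with partial derivatives $\eta z_n^{-1}a_*(v)\,g\star u_i$. Since $\sum_va_*^2(v)/z_n^2=\nu_n$, the Fisher information of the sample satisfies $\mathcal I(\theta)\preceq C\nu_nJ$.

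The van Trees inequality (Van Trees 1968; Gill and Levit 1995) states that every estimator satisfies, under the joint law,
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\Big(\mathcal I_\pi+\int\mathcal I(\theta)\pi(\theta)d\theta\Big)^{-1}.$$
The right side dominates $c(\mathrm{Id}+\nu_nJ)^{-1}$. Write the projection of $\hat f-f_0$ on the span of the $u_i$ as $\eta u_{\hat\theta}$. The loss is at least $\eta^2(\hat\theta-\theta)^\top G(\hat\theta-\theta)$, and the result follows. □

For $A=1/4$, write $Q_H(u)=\int(g\star u)^2/(\rho_{1/4}+H)$.

**Proposition 2** *Let $N\ge2$ and $D\le N$. Let $\chi_1,\dots,\chi_D$ be smooth, with integral zero and disjoint supports in $[-1/8,1/8]$. Suppose that, for some $H\in\mathcal H$,*
$$\|\chi_i\|_\infty+N^{-R}\|\chi_i^{(R)}\|_\infty\le C,\qquad\|\chi_i\|^2\ge c/D,\qquad\sum_iQ_H(\chi_i)\le CN^{-2b}.$$
*If $\nu_n\le CDN^{2s+2b}$ and $M$ is large enough, then $\mathcal R_n(1/2,M)\ge cN^{-2s}/\ln N$.*

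**Proof of Proposition 2.** Put $u_i=c_0N^{-s}(\ln N)^{-1/2}\chi_i$. By (6) and $\mathbb E\max_i|\xi_i|\le C\sqrt{\ln N}$, Proposition 1 applies when $c_0$ is small. The matrix $G$ is diagonal, with entries at least $cN^{-2s}/(D\ln N)$. By convexity,
$$\operatorname{tr}(\mathrm{Id}+\nu_nJ)^{-1}\ge\frac D{1+\nu_n\operatorname{tr}J/D}\ge cD.\qquad\square$$

For $N\ge16$, we call $\chi_i=k^{(R)}(N\cdot-i)$, $1\le i\le N/16$, the *standard family*. It meets the conditions of Proposition 2 that do not involve $Q_H$. A change of variables gives
$$\sum_i\int|\mathcal F\chi_i(t)|^2(1+|t|)^{-2b}dt\le CN^{-2b},\qquad0\le b\le\delta.\tag{15}$$

**Proposition 3** *Let $\mathcal U$ be a nonempty set of finite families of smooth functions in $\mathbb L_A$. Suppose that it contains the concatenation $(\sqrt\lambda\,\mathbf u,\sqrt{1-\lambda}\,\mathbf u')$ whenever $\mathbf u,\mathbf u'\in\mathcal U$ and $\lambda\in[0,1]$. If $\mathcal B_\nu<\varrho$ on $\mathcal U\times\mathcal H$, there is a kernel $K$ such that*
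$$V_A(K)\le\nu\varrho,\qquad\sum_i\|\mathcal T_Ku_i-u_i\|^2\le\varrho\quad\text{for all }\mathbf u\in\mathcal U.$$

**Proof of Proposition 3.** We work with kernels vanishing on $\{\rho_A=0\}$. Set
$$\Lambda_{\mathbf u,H}(K)=\sum_i\|\mathcal T_Ku_i-u_i\|^2+\frac1\nu\int\|K\|^2(\rho_A+H).$$
With $B=(\mathrm{Id}+\nu J)^{-1}$, the bounded kernel
$$K(y)=\nu\sum_{i,l}u_iB_{il}\frac{(g\star u_l)(y)}{(\rho_A+H)(y)}$$
satisfies
$$\Lambda_{\mathbf u,H}(K)=\operatorname{tr}(GB^2)+\nu\operatorname{tr}(GBJB)=\operatorname{tr}(GB)<\varrho.$$

The functions $\Lambda_{\mathbf u,H}$ are convex and finite on bounded kernels, and their collection is closed under convex combinations. For finitely many finite convex functions on a convex set, either all are below $\varrho$ at a common point, or some convex combination is everywhere at least $\varrho$ (Fan, Glicksberg and Hoffman 1957). The second case has just been excluded. So the sets $\{\Lambda_{\mathbf u,H}\le\varrho\}$ have the finite intersection property.

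In the Hilbert space $\mathbb L^2(\rho_A\,dy;\mathbb L^2(\mathbb R))$, these sets are convex, bounded and, by Fatou's lemma, closed. They are thus weakly compact and have a common point. □

**Proposition 4** *For $b\ge0$, consider the following statements.*

*(i)$_b$ For all $A$ and $M$, $\mathcal R_n(A,M)=O(\nu_n^{-2s/(2s+2b+1)})$.*

*(ii)$_b$ For every $A$, there are $C,\eta>0$ and, for all large $j$, kernels $K_j$ with*
$$V_{A+1}(K_j)\le C2^{j(2b+1)},\qquad\|(\mathcal T_{K_j}-\mathrm{Id})\Delta_ju\|\le C2^{-\eta j}\|u\|\quad(u\in\mathbb L_A).$$

*(iii)$_b$ For every $A$, there are $C>0$ and, for all large $j$, kernels $K_j$ with*
$$V_A(K_j)\le C2^{j(2b+1)},\qquad\|(\mathcal T_{K_j}-\mathrm{Id})u\|\le C\|u-S_ju\|\quad(u\in\mathbb L_A).$$

*Then (ii)$_b$ ⇒ (iii)$_b$ ⇒ (i)$_b$, and (i)$_b$ ⇒ (ii)$_{b'}$ for every $b'>b$.*

**Proof of Proposition 4.**

*(i)$_b$ ⇒ (ii)$_{b'}$.* Put $N=2^j$. By (5), we can choose $n$ with $\nu_n\asymp N^{2s+2b'+1}$. Then $\mathcal R_n(2A+4,M)\le CN^{-2s-4\eta}$ for some $\eta\in(0,1/2)$.

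Let $\mathcal U$ consist of the families $u_i=c_0N^{-s-\eta}\Delta_j\chi_i$, where the $\chi_i\in\mathbb L_{A+1}$ are continuous and $\sum_i\chi_i^2\le1$ everywhere. The $u_i$ are smooth, lie in $\mathbb L_{A+2}$ and have integral zero. Hölder's inequality and (6) give
$$\|\Delta_j\chi\|_*\le CN^{s+\eta}\|\chi\|_{\mathbb L^{1/\eta}}.$$
Also $\mathbb E\|\sum_i\xi_i\chi_i\|_{\mathbb L^{1/\eta}}\le C$, since this Gaussian function has bounded support and pointwise variance at most one. So Proposition 1 applies when $c_0$ is small.

Proposition 3 now provides a kernel with $V_{A+2}(K)\le CN^{2b'+1}$ and
$$\sum_i\|(\mathcal T_K-\mathrm{Id})\Delta_j\chi_i\|^2\le CN^{-2\eta}$$
for all these families. Let $u\in\mathbb L_A$ be continuous with $\|u\|<1$. The family $\chi_i=D^{-1/2}\tau_{i/D}u$, $1\le i\le D$, is admissible for large $D$. Letting $D\to\infty$,
$$\int_0^1\|(\mathcal T_K-\mathrm{Id})\tau_x\Delta_ju\|^2dx\le CN^{-2\eta}.$$
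By (8), (10) and density, $K_j=\bar K$ satisfies (ii)$_{b'}$.

*(ii)$_b$ ⇒ (iii)$_b$.* The kernel $K_i'=(\varphi_i-\varphi_{i-1})\star K_i$, with convolution in $y$, has mean operator $\mathcal T_{K_i}\Delta_i$. By (8), $V_A(K_i')\le C2^{i(2b+1)}$. Choose $j_0$ so that the norms of the operators $\mathcal T_{K_i'}-\Delta_i$ on $\mathbb L_A$, for $i>j_0$, sum to at most $1/4$.

Convolution with $g$ is injective on $\mathbb L_A$, because $\mathcal Fu$ is entire and $\mathcal Fg\ne0$ near zero. Hence the functionals $u\mapsto\int\phi\,(g\star u)$, with $\phi$ bounded, are dense in the dual of $\mathbb L_A$. The operator $S_{j_0}$ is compact on $\mathbb L_A$. Approximating it by finite rank operators, we get a bounded kernel $K^0$ with $\|\mathcal T_{K^0}-S_{j_0}\|\le1/4$ on $\mathbb L_A$.

The kernel $K=K^0+\sum_{j_0<i\le j}K_i'$ has cost at most $C2^{j(2b+1)}$, and $\mathcal T_K=S_j+E$ on $\mathbb L_A$ with $\|E\|\le1/2$. Extend $E$ by zero on $\mathbb L_A^\perp$. The kernel $\tilde K=(\mathrm{Id}+E)^{-1}K$ has at most four times this cost, and on $\mathbb L_A$
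$$\mathcal T_{\tilde K}-\mathrm{Id}=(\mathrm{Id}+E)^{-1}(S_j-\mathrm{Id}).$$

*(iii)$_b$ ⇒ (i)$_b$.* Use (9) with the kernel $K=K_j$ given for $A+1$. We have $\|\bar K(y)\|^2\le\int_y^{y+1}\|K\|^2$. In the mixture model this is at most $2V_{A+1}(K)$. In the pure model we use that, for every density $f$ supported in $[-A,A]$,
$$\int\|\bar K\|^2(g\star f)\le\int\|K\|^2(g\star f\star1_{[0,1]})\le\int\|K\|^2\rho_{A+1}.\tag{16}$$
In both cases the variance of $\hat f_K$ is at most $C2^{j(2b+1)}/\nu_n$. Its mean is $\mathcal T_{\bar K}f_{d_*}$, so by (10) its bias is at most $C2^{-js}$. Take $2^j\asymp\nu_n^{1/(2s+2b+1)}$. □

### 6.2 Proofs of the main results

**Proof of Theorem 1.** By Proposition 4, each degree is the infimum of the $b$ for which (iii)$_b$ holds. That statement involves neither $s,p,r$ nor the weights. Then (7) gives $\alpha\le\beta$, and (11) gives $\beta\le\delta$ under (2).

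Suppose that all the components are supported in $[-A,A]$. Propositions 1 and 4 then hold with $\mathcal H=\{0\}$ and $\nu_n=n/z_n$: take $h=f_0$ in the first, and apply (16) to each $h_v$ in the second. This proves (c).

It remains to bound $\beta$ in terms of $\alpha$, which we may suppose finite. Let $a>\alpha$, $A\ge1/2$ and $N=2^j$. Take $K=K_j$ from (iii)$_a$ in the pure model. After a projection, we may assume that its values lie in $\mathbb L_A$. Put
$$V_i=\int_{I_i}\|K\|^2\rho_A,\qquad\sum_iV_i\le V:=CN^{2a+1}.$$

*Discarding observations.* For $\lambda>0$, set
$$\Omega=\bigcup_i\{y\in I_i:\ \rho_A(y)\le\lambda V_i/V\},\qquad K'=K1_{\Omega^c}.$$
Then, for every $i$,
$$\int_{I_i}\|K'\|^2\le V/\lambda.\tag{17}$$
(If $V_i=0$, then $K'=0$ almost everywhere on $I_i$.)

Let $y_-$ and $y_+$ be the infimum and supremum of a nonempty set $\Omega\cap I_i$. By continuity, $\rho_A(y_\pm)\le\lambda V_i/V$. For $|x|\le A$, the set $(\Omega\cap I_i)-x$ is covered by the two intervals $[y_\pm-A,y_\pm+A]$, since $y_+-y_-\le1\le2A$. Summing over $i$,
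$$\mathbb P(x+\epsilon\in\Omega)\le2\lambda,\qquad|x|\le A.$$

The operator $E=\mathcal T_{K1_\Omega}$ on $\mathbb L_A$ is given by $Eu=\int u(x)\,\mathbb E[(K1_\Omega)(x+\epsilon)]\,dx$. By the Cauchy–Schwarz inequality, its Hilbert–Schmidt norm satisfies
$$\|E\|_{\rm HS}^2=\int_{-A}^A\big\|\mathbb E[(K1_\Omega)(x+\epsilon)]\big\|^2dx\le2\lambda\int_{-A}^A\mathbb E\|K(x+\epsilon)\|^2dx\le2\lambda V.$$

*Removing the bias.* Put $B=\mathrm{Id}-E$. Let $Z\subset\mathbb L_A$ be the spectral subspace of $B^*B$ for $[0,1/4]$, and let $\Pi$ be the orthogonal projection of $\mathbb L^2(\mathbb R)$ on $Z$. For $z\in Z$ we have $\|Bz\|\le\|z\|/2$, hence $\|Ez\|\ge\|z\|/2$. Therefore
$$\dim Z\le4\|E\|_{\rm HS}^2\le8\lambda V.\tag{18}$$
Let $U=\phi(B^*B)B^*$, where $\phi(x)=x^{-1}1_{\{x>1/4\}}$. Then $\|U\|\le2$ and $UB=\mathrm{Id}-\Pi$ on $\mathbb L_A$. Since $\mathcal T_{K'}=(\mathcal T_K-\mathrm{Id})+B$,
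$$\mathcal T_{UK'}-\mathrm{Id}=U(\mathcal T_K-\mathrm{Id})-\Pi.\tag{19}$$

*First choice of $\lambda$.* Take $\lambda=1/(9V)$. Then $\Pi=0$ by (18), and $V_A^{\rm mix}(UK')\le CV^2$ by (7) and (17). So (iii)$_{2a+1/2}$ holds in the mixture model.

*Second choice of $\lambda$.* Under (2), take $\lambda=N^{-\delta}$ and $K''=UK'+\Pi F_j$. By (11) and (19),
$$\mathcal T_{K''}-\mathrm{Id}=U(\mathcal T_K-\mathrm{Id})+\Pi(S_j-\mathrm{Id}).$$
By (11), (17) and (18),
$$V_A^{\rm mix}(K'')\le C\big(V/\lambda+N^{2\delta}\dim Z\big)\le CVN^\delta.$$
So (iii)$_{a+\delta/2}$ holds in the mixture model. Letting $a\downarrow\alpha$ proves (a) and (b). □

**Proof of Theorem 2: necessity.** Theorem 1 gives (12). Assume now (2) and (3).

*The first two inequalities of (13).* Take the standard family, and put
$$\Theta=\sum_i(g\star\chi_i)^2,\qquad\rho=\rho_{1/4},\qquad L=N^{2\delta/(2q+1)}.$$
Then $\int\Theta\le CN^{-2\delta}$ by (15). Since the supports are disjoint, $\sqrt\Theta\le g\star\sum_i|\chi_i|\le C\rho$. Splitting the integral at $|y|=L$ and using (4),
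$$\sum_iQ_0(\chi_i)\le C\int\sqrt\Theta\le C\big(\sqrt LN^{-\delta}+L^{-q}\big)\le CN^{-\delta_q}.$$
By (4), there is a mask with $H\ge c/L$ on $[-L,L]$ and $H\ge cL^q\rho$ elsewhere. For this mask,
$$\sum_iQ_H(\chi_i)\le C\big(LN^{-2\delta}+L^{-2q}\big)\le CN^{-2\delta_q}.$$
Proposition 2 gives $\alpha\ge\delta_q/2$ and $\beta\ge\delta_q$.

*The third inequality.* Since $\alpha\le\beta$, we may assume that $q>0$ and $\beta<\delta-1/2$. Take $b>\beta$ and $\eta>0$ with $b+\eta<\delta-1/2$. Let $K_j$ satisfy (ii)$_b$ in the mixture model. With $N=2^j$ and $L=N^{2\delta-2b-1-2\eta}$, set $K_j'=K_j1_{\{|y|>L\}}$.

By (3) and the vanishing moments of $\varphi$, we have $\|g\star\Delta_ju\|\le CN^{-\delta}\|u\|$. Hence
$$\|\mathcal T_{K_j-K_j'}\Delta_ju\|\le\Big(\int_{-L}^L\|K_j\|^2\Big)^{1/2}\|g\star\Delta_ju\|\le CN^{-\eta}\|u\|.$$
By (4), $V^{\rm pure}_{A+1}(K_j')\le CN^{2b+1}L^{-q}$. Proposition 4 then yields
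$$\alpha\le\max\big(0,\ b-q(\delta-1/2-b-\eta)\big).$$
Since $\alpha\ge\delta_q/2>0$, the maximum is its second term. Let $b\downarrow\beta$ and $\eta\downarrow0$. □

**Proof of Theorem 3 and of sufficiency in Theorem 2.** For $q=0$, (13) follows from (12). So Theorem 2(a) is a consequence of Theorem 2(b). Let $(\alpha_0,\beta_0)$ be the pair to be realized.

If this pair satisfies (14), put $\sigma=0$. Otherwise it satisfies (12) and (13), and we put $\sigma=\min(1/2,\delta-\beta_0)$. In both cases
$$(a,b)=(\alpha_0+\sigma,\ \beta_0+\sigma)$$
satisfies (14). For $\sigma=\delta-\beta_0$, this follows from $0\le\beta_0-\alpha_0\le\delta/2$. For $\sigma=1/2$, it follows from $\beta_0\le2\alpha_0+1/2$ and the last inequality of (13). Note that (14) implies $0\le a\le b$.

The noise will contain one family of peaks that produces the degrees $(a,b)$. If $\sigma>0$, a second family makes estimation easier at all frequencies outside some narrow bands.

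*Step 1: a positive filter that removes a band.* Suppose that $\sigma>0$. For large $T$, put $W=T^{1-2\sigma}$ and $W'=W(\ln T)^3$, so that $3W'\le T/2$. Define
$$\omega_T(x)=C_1\sum_{i\ge0,\ 2^i\le W'}k_{2^i}(x)-2\cos(Tx)\frac{\sin(2W'x)}{\pi x}\frac{k(2x)}{k(0)}.$$
The subtracted function is bounded in modulus by $C\min(W',1/|x|)1_{\{|x|\le1/64\}}$. Thus $\omega_T\ge0$ for a large constant $C_1$, and $\int\omega_T\le C\ln T$.

The Fourier transform of the subtracted function is the indicator of $\{||t|-T|\le2W'\}$ convolved with a fixed probability density bounded by $Ce^{-c\sqrt{|t|}}$. The transform of the first sum lies between $0$ and $C(\ln T)e^{-c\sqrt{|t|/W'}}$. Consequently,
$$1+\mathcal F\omega_T(t)\ge\tfrac12\ \text{ if }||t|-T|\ge3W',\qquad 1+\mathcal F\omega_T(t)=O(T^{-\infty})\ \text{ if }||t|-T|\le W'.\tag{20}$$
Here $O(T^{-\infty})$ means $O(T^{-l})$ for every $l$, uniformly in $t$.

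Take $T_1$ large and $T_{i+1}=\exp(\exp T_i)$. Let $T(j)$ be the largest $T_i\le4^j$. If there is none, set $\omega_{T(j)}=0$.

*Step 2: the noise.* Put $P=2q+3$. We define profiles $\gamma_\ell\ge0$, supported in $[-1/16,1/16]$, and multiplicities $L_\ell$. The central block is
$$\gamma_0=C_0\sum_{i\ge0}2^{-i\delta}k_{2^i},\qquad L_0=1.$$
The blocks of level $j\ge1$ are, with $N=2^j$,
$$\gamma_{2j-1}=j^{-P}\big(N^{-2(b-a)}k+N^{-b}k_N\big),\qquad L_{2j-1}=\lceil N^{2(\delta-b)}\rceil,$$
$$\gamma_{2j}=j^{-P}N^{-\delta_q}\big(k_N+k_N\star\omega_{T(j)}\big),\qquad L_{2j}=\lceil N^{2(\delta-\delta_q)}\rceil.$$
The blocks $2j$, $j\ge1$, are omitted when $\sigma=0$. The masses $\mu_\ell=\int\gamma_\ell$ satisfy
$$\mu_{2j-1}\asymp j^{-P}N^{-2(b-a)},\qquad\mu_{2j}\le Cj^{1-P}N^{-\delta_q},$$
where the first relation uses $b\le2a$. With $\mu=\sum_\ell\mu_\ell$, set
$$g=\frac1\mu\sum_\ell\frac1{L_\ell}\sum_{i=1}^{L_\ell}\gamma_\ell(\cdot-x_{\ell,i}).$$

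The sites are chosen as follows. Put $x_{0,1}=0$. Place the odd blocks in order on the positive half-line and the other even blocks in order on the negative half-line, leaving a gap $j+1$ before each site of level $j$. Then move each nonzero site by an independent variable of density $k$. A site of level $j$ is at distance at least $j$ from every other site, and $|x_{\ell,i}|\le Cj^2L_\ell$.

We fix a realization such that, for each block of level $j$,
$$\Big|\frac1{L_\ell}\sum_ie^{-\mathrm itx_{\ell,i}}\Big|\le\mathcal Fk(t)+C\sqrt{j/L_\ell},\qquad|t|\le N^2.\tag{21}$$
This can be done block by block. The expectation of the average has modulus at most $\mathcal Fk(t)$. Both sides of (21) are $Cj^2L_\ell$-Lipschitz, so a grid of $2^{Cj}$ points suffices. Hoeffding's inequality and a union bound apply on this grid.

*Step 3: conditions (2) and (3).* By (14) and the identity $2q(\delta-\delta_q)=\delta_q$, we have $\mu_\ell(j^2L_\ell)^q\le Cj^{-2}$. So $\mathbb E|\epsilon|^q<\infty$. If $(\alpha_0,\beta_0)=(\delta/2,\delta)$, then $\sigma=0$, the sites are $O(j^2)$ and the masses are $O(2^{-j\delta})$. In that case all moments are finite.

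Before division by $\mu$, the Fourier transform of a block of level $j$ is bounded in modulus, for $|t|\le N^2$, by
$$Cj^{3/2-P}\big(\mathcal Fk(t)+N^{-\delta}\mathcal Fk(t/N)\big)\le Cj^{-3/2}(1+|t|)^{-\delta}.$$
This follows from (21). The last bound also holds for $|t|>N^2$, since then $\mathcal Fk(t/N)\le Ce^{-c|t|^{1/4}}$. These bounds are summable in $j$, while $\mathcal F\gamma_0(t)\asymp C_0(1+|t|)^{-\delta}$. Hence (2) and (3) hold when $C_0$ is large.

*Step 4: upper bounds.* Fix $A$. For a block $\ell$ of level $j>2A+1$, and $t$ with $\mathcal F\gamma_\ell(t)\ne0$, define
$$\Phi_{\ell,t}(y)=\frac\mu{\mathcal F\gamma_\ell(t)}\sum_ie^{-\mathrm it(y-x_{\ell,i})}1_{\{|y-x_{\ell,i}|\le A+1/16\}}.$$
When $|X|\le A$, the variable $X+\epsilon$ falls in one of these windows exactly when $\epsilon$ comes from the corresponding site. Thus $\int\Phi_{\ell,t}\,(g\star f_{d_*})=\mathcal Ff_{d_*}(t)$, and
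$$\frac1n\sum_va_*(v)\Phi_{\ell,t}(Y_v)$$
is an unbiased estimator of $\mathcal Ff_{d_*}(t)$. Its variance is at most
$$\frac{C\mu_\ell}{n|\mathcal F\gamma_\ell(t)|^2}\ \text{ in the pure model},\qquad\frac C{\nu_n|\mathcal F\gamma_\ell(t)|^2}\ \text{ in the mixture model}.$$

Let $N/2<|t|\le N$. Up to a factor $Cj^{2P}/\nu_n$, the block $2j-1$ gives the variance bounds $N^{2a}$ and $N^{2b}$ in the two models. When $\sigma>0$, the block $2j$ gives $N^{\delta_q}$ and $N^{2\delta_q}$, by (20), except on the band $||t|-T(j)|<3W'$. This band meets the present range of $t$ only if $T(j)\le2N$. It then has measure at most $Cj^3N^{1-2\sigma}$.

We use the block $2j$ outside the band and the block $2j-1$ on it. If $\sigma=0$, we always use the block $2j-1$. On the remaining bounded range of $t$, we use $e^{-\mathrm ity}/\mathcal Fg(t)$ in place of $\Phi_{\ell,t}$. We then invert the estimated transform over $[-N,N]$.

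When $\sigma>0$, (13) gives $\alpha_0\ge\delta_q/2$ and $\beta_0\ge\delta_q$. In all cases, therefore,
$$\mathcal R_n^{\rm pure}\le CN^{-2s}+\frac{Cj^{2P+3}N^{2\alpha_0+1}}n,\qquad\mathcal R_n^{\rm mix}\le CN^{-2s}+\frac{Cj^{2P+3}N^{2\beta_0+1}}{\nu_n}.$$
Balancing the powers of $N$ gives the upper bounds.

*Step 5: lower bounds.* Let $u$ be supported in $[-1/8,1/8]$. Then $g\star u$ is supported in the disjoint windows $x_{\ell,i}+[-3/16,3/16]$. On such a window,
$$g\star u=\frac{(\gamma_\ell\star u)(\cdot-x_{\ell,i})}{\mu L_\ell},\qquad\rho_{1/4}\ge\frac{\mu_\ell}{\mu L_\ell}.$$
Each window meets at most two intervals $I_i$. So there is a mask $H$ that is at least $c/((1+\ell)^2L_\ell)$ on every window of every block $\ell$. By Plancherel's theorem,
$$Q_0(u)\le C\int|\mathcal Fu|^2\sum_\ell\frac{|\mathcal F\gamma_\ell|^2}{\mu_\ell},\qquad Q_H(u)\le C\int|\mathcal Fu|^2\sum_\ell(1+\ell)^2|\mathcal F\gamma_\ell|^2.\tag{22}$$

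The central block and the odd blocks contribute at most $C(1+|t|)^{-2a}$ to the first sum and $C(1+|t|)^{-2b}$ to the second. If $\sigma=0$, apply Proposition 2 to the standard family, using (15). Take $N=n^{1/(2s+2a+1)}$ in the pure model and $N=\nu_n^{1/(2s+2b+1)}$ in the mixture model. Since the risk is nondecreasing in $A$, this completes the proof of Theorem 3.

Suppose now that $\sigma>0$. We have $|\mathcal F\gamma_\ell|\le\mu_\ell\le C(1+\ell)^{-2}$. So the remaining blocks contribute at most $C\sum_{j\ge1}|\mathcal F\gamma_{2j}(t)|$ to either sum in (22). This quantity is bounded in $t$.

For $T=T_l$ and $||t|-T|\le W'$, it is $O(T^{-\infty})$. Indeed:

- if $4^j<T$, then $\mathcal Fk(t/2^j)\le Ce^{-cT^{1/4}}$;
- if $T(j)=T$, then (20) applies;
- the blocks with $4^j\ge T_{l+1}$ have $j\ge e^T/2$, so their total mass is at most $Ce^{-T}$.

Take
$$\chi_i(x)=k(Wx-i)\sin\big(T(x-i/W)\big),\qquad0\le i\le W/16.$$
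These $D\asymp W$ functions have integral zero and disjoint supports in $[-1/8,1/8]$. Since $T/W\to\infty$, they satisfy $\|\chi_i\|^2\asymp1/W$ and the derivative condition of Proposition 2 with $N=T$. Moreover,
$$|\mathcal F\chi_i(t)|\le CW^{-1}\exp\big(-c\sqrt{||t|-T|/W}\big).$$
The integral of $|\mathcal F\chi_i|^2$ over $||t|-T|>W'$ is thus $O(T^{-\infty})$. By (22),
$$\sum_iQ_0(\chi_i)\le CT^{-2a},\qquad\sum_iQ_H(\chi_i)\le CT^{-2b}.$$

Now $WT^{2a}=T^{2\alpha_0+1}$ and $WT^{2b}=T^{2\beta_0+1}$. Choose $n\asymp T^{2s+2\alpha_0+1}$ in the pure model, and $n$ with $\nu_n\asymp T^{2s+2\beta_0+1}$ in the mixture model. Proposition 2 bounds each risk below by $cT^{-2s}/\ln T$. Letting $l\to\infty$ gives $\alpha(g)\ge\alpha_0$ and $\beta(g)\ge\beta_0$. By Step 4, both are equalities. □
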